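# The Price of Traversing Pareto Optimal Policies: Minimax Regret of Tchebycheff Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the cost of learning under Tchebycheff scalarization in multi-objective reinforcement learning (MORL). This scalarization compares a policy with the *ideal point*, the unknown vector of best values of the $m$ objectives. Qiu et al. (2024) learn that point with auxiliary policies and prove a $T^{-1/2}$ rate that does not charge for playing them. We show that this rate cannot be kept when all $T$ episodes are charged, and we determine what replaces it.

For a preference with largest entries $\lambda_1\ge\lambda_2$, a small regularizer, and any smoothing parameter $\mu\ge0$, the minimax regret is
$$\lambda_1\sqrt{H^3SAT}+\min\Big\{(\lambda_1^2\lambda_2H^4SA)^{1/3}T^{2/3},\ \sqrt{\lambda_1^2\lambda_2H^4SAT/\mu}\Big\},$$
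up to logarithms and factors depending on $m$. We then let a new preference be drawn in every episode, and give a formula for the minimax Tchebycheff regret under every preference distribution. For uniform preferences it grows as $T^{(2m-1)/(3m-1)}$, until the regularizer restores a $\sqrt T$ rate whose coefficient we also determine. One algorithm attains all these rates without a burn-in period and without knowing the preference distribution.

## 1 Introduction

MORL seeks policies that balance several conflicting rewards. Qiu et al. (2024) argue that Tchebycheff scalarization suits this task, because it reaches every Pareto optimal policy and lets a preference vector control which one is reached. They give online and preference-free algorithms with error $\tilde O(T^{-1/2})$ for this target and for its smooth version (Lin et al., 2024).

Unlike a linear scalarization, the Tchebycheff loss of a policy depends on more than that policy's own values. It also depends on the best value of each objective, which may be attained by very different policies. The online algorithms of Qiu et al. therefore execute $m$ auxiliary policies for every execution of the main policy, and their guarantees concern only the main policy. When each episode serves a user, the auxiliary episodes matter too. This raises the following question:

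> *How much must a learner lose to locate the ideal point, and how far do smoothing, regularization and varied preferences reduce this loss?*

**Contribution.** Let $D=H^3SA$ and $\Gamma=\lambda_1^2\lambda_2H^4SA$. Table 1 summarizes our results.

- We prove that every learner whose output has error $\varepsilon$ incurs regret $\Omega(\Gamma/(\varepsilon(\varepsilon+\mu)))$ on some instance. So Tchebycheff regret is at least of order $T^{2/3}$, however data are shared between policies.
- We give an algorithm with matching regret. It shows that smoothing changes the *leading* term of the regret, and that the cost of the ideal point depends only logarithmically on $m$.
- We determine the minimax Tchebycheff regret for every distribution of preferences. Dirichlet distributions produce every exponent strictly between $1/2$ and $2/3$.
- For Dirichlet preferences, we find the sharp dependence on the regularizer $\iota$, which is usually just taken to be small.

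| Preferences | Target | Minimax regret |
|---|---|---|
| single, ideal point given | any $\mu\ge0$ | $\lambda_1\sqrt{DT}$ |
| single | $\mu=0$, small $\iota$ | $\lambda_1\sqrt{DT}+\Gamma^{1/3}T^{2/3}$ |
| single | $\mu>0$, small $\iota$ | $\lambda_1\sqrt{DT}+\min\{\Gamma^{1/3}T^{2/3},\sqrt{\Gamma T/\mu}\}$ |
| any distribution | $\mu=\iota=0$ | Theorem 6.1 |
| uniform | $\mu=0$, $0\le\iota\le H$ | $\min\{H(HSA)^{\frac m{3m-1}}T^{\frac{2m-1}{3m-1}},\ (H/\iota)^{\frac{m-1}2}\sqrt{DT}\}$ |

*Table 1: Rates for $T\ge HSA$, up to logarithms and factors depending on $m$.*

**Related Work.** The closest work is Qiu et al. (2024). Its extension to safe MORL (Li et al., 2026) also executes $m$ auxiliary policies per round. Sharp sample complexities are known for finitely many rewards (Chen and Zhang, 2026) and for all linear preferences under a generative model (Wang, 2026). Those results count samples and do not measure the loss incurred in collecting them.

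Regret of order $\sqrt T$ is known for linear preferences (Wu et al., 2021) and for *known* convex losses of the value vector (Agrawal and Devanur, 2014; Cheung, 2019; Yu et al., 2021). The latter class includes Tchebycheff losses with a reference point fixed in advance, such as that of Kubo et al. (2026). In bandits, Manupriya et al. (2025) impose fairness constraints relative to unknown best rewards, and bound the violation between $\Omega(\sqrt T)$ and $\tilde O(T^{3/4})$. To our knowledge, no lower bound above $\sqrt T$ was known for Tchebycheff scalarization with the true ideal point.

Several of our tools come from earlier work.

- Costly informative actions are the classical cause of $T^{2/3}$ regret in partial monitoring (Cesa-Bianchi et al., 2006). That varied contexts can make exploration cheap is known for contextual bandits (Bastani et al., 2021).
- Our instances contain the waiting state and tree of Domingues et al. (2021).
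- Our upper bound uses bonuses of order $1/n$ (Ménard et al., 2021), quasi-optimism (Lee and Oh, 2025), policy certificates (Dann et al., 2019), and the union bound over count profiles of Zhang et al. (2024).
- We share one model among objectives as in Chen and Zhang (2026), and cover the weight simplex as in Wu et al. (2021).

**Notation.** Let $[m]=\{1,\dots,m\}$, let $\Delta_m$ be the probability simplex, and let $\odot$ be the entrywise product. We write $c$ for positive absolute constants. The symbol $\tilde O$ hides powers of $L=\log(4mHSAT^3)$, and a subscript $m$ hides factors depending on $m$. We set $\tau=T/(HSA)$, so that $\sqrt{DT}=HT/\sqrt\tau$.

## 2 Problem Formulation

**Multi-Objective Markov Decision Process.** An MOMDP has $S$ states, $A$ actions, horizon $H$, $m\ge2$ objectives and a fixed initial state $s_1$. Each triple $e=(h,s,a)$ has an unknown joint law of a reward vector $R\in[0,1]^m$ and a next state $s'$. Every visit to $e$ reveals a fresh sample from this law.

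**Value Function.** Policies are stochastic Markov policies or finite mixtures of them. Let $V^\pi_{i,h}(s)$ be the value for objective $i$ from state $s$ at step $h$, and let $V_i^\pi=V_{i,1}^\pi(s_1)$. The value vectors form a convex polytope, and each is attained by a Markov policy (Qiu et al., 2024, Section 4). The ideal point is $V_i^*=\max_\pi V_i^\pi$, and we write $g_i(\pi)=V_i^*-V_i^\pi$.

## 3 Learning Goal

**Scalarization.** Let $f_0(x)=\max_ix_i$, and let $f_\mu(x)=\mu\log\sum_i\exp(x_i/\mu)$ for $\mu>0$. These functions are convex, nondecreasing and $1$-Lipschitz in the supremum norm. For $\lambda\in\Delta_m$ and $\iota\ge0$, define
$$F_\lambda(\pi)=f_\mu\big(\lambda\odot(\iota\mathbf 1+g(\pi))\big),\qquad \mathrm{Gap}_\lambda(\pi)=F_\lambda(\pi)-\min_{\pi'}F_\lambda(\pi').$$
The cases $\mu=0$ and $\mu>0$ are the Tchebycheff and smooth Tchebycheff targets of Qiu et al. We also allow the limit $\iota=0$.

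**Definition 3.1 (Regret).** In episode $t$, the learner observes an independent preference $\lambda^t\sim\rho$ and plays a policy $\pi^t$. Its regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\mathrm{Gap}_{\lambda^t}(\pi^t).$$
The minimax regret $\mathrm{Reg}^*$ is the infimum, over learners that know $\rho$ and $T$, of the supremum over MOMDPs of the given dimensions. For a single preference $\lambda$, we also define
$$\mathrm{MixReg}=T\cdot\mathbb E\,\mathrm{Gap}_\lambda\big(\mathrm{Mix}(\pi^1,\dots,\pi^T)\big),$$
where $\mathrm{Mix}$ is the uniform mixture.

By convexity, $\mathrm{MixReg}\le\mathrm{Reg}$. The quantity $\mathrm{MixReg}/T$ is the criterion of Qiu et al., applied to all executed policies. For a single preference, our lower bounds hold for $\mathrm{MixReg}$ and our upper bounds hold for $\mathrm{Reg}$.

**Example 3.2.** Let $\mu=0$ and $\lambda=(\frac12,\frac12)$. Consider a bandit whose three arms pay $(\mathrm{Bernoulli}(v),0)$, $(\frac12,\frac34)$ and $(\frac14,1)$, where $v\in[\frac12,\frac34]$. The optimal policy mixes the last two arms, in a proportion that depends on $V_1^*=v$. Only the first arm reveals $v$.

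The difficulty in this example is not confined to a few specially tuned instances.

**Proposition 3.3.** *In Example 3.2, fix any learner for each $T$. For almost every $v$, we have $\limsup_{T\to\infty}\mathrm{MixReg}/T^{2/3}\ge1/200$.*

## 4 Lower Bounds for a Single Preference

All remaining lower bounds assume
$$A\ge3,\qquad S\ge10,\qquad H\ge4\log_2S.\tag{1}$$
They hold even with known deterministic rewards. In Sections 4 and 5, we order the objectives so that $\lambda_1\ge\dots\ge\lambda_m$. We call the regularizer *small* if
$$(\lambda_1-\lambda_2)\iota\le\lambda_2H/24.\tag{2}$$
Such a condition is necessary. If $\mu=0$ and $(\lambda_1-\lambda_2)\iota\ge\lambda_2H$, then $F_\lambda=\lambda_1(\iota+g_1)$ and only one objective matters.

**Theorem 4.1 (Cost of Accuracy).** *Assume (1), (2) and $\mu\log m\le\lambda_2H/24$. Let $\varepsilon>0$ satisfy $\varepsilon(\varepsilon+\mu)\le(\lambda_2H/1536)^2$. Suppose that a learner runs for any fixed number of episodes and outputs $\hat\pi$ with $\mathbb E\,\mathrm{Gap}_\lambda(\hat\pi)\le\varepsilon$ on every MOMDP. Then there is an MOMDP on which, in expectation, at least*
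$$\frac{c\,\lambda_1^2H^3SA}{\varepsilon(\varepsilon+\mu)}$$
*episodes begin with an action that no Pareto optimal policy takes. On this MOMDP, $\mathrm{MixReg}\ge c\,\Gamma/(\varepsilon(\varepsilon+\mu))$.*

Define
$$\mathrm{Price}=\min\big\{\Gamma^{1/3}T^{2/3},\ \sqrt{\Gamma T/\mu}\big\},$$
where the second entry is infinite if $\mu=0$.

**Corollary 4.2.** *Assume (1), (2), $\lambda_2>0$, $\mu\log m\le\lambda_2H/24$ and $\tau\ge(\lambda_1/\lambda_2)^2$. Every learner has $\mathrm{MixReg}\ge c\cdot\mathrm{Price}$ on some MOMDP.*

**Remark 4.3 (Off-Policy Designs).** Qiu et al. (2024, Section 5) propose sharing data between the main and auxiliary policies as a direction for improvement. Theorem 4.1 shows that no such design eliminates the auxiliary episodes. The next section shows that sharing does remove the factor $m$ from their cost.

## 5 MORL via Budgeted Probing

**Optimistic Model.** Let $n_e$ be the largest power of two not exceeding the number of past visits to $e$, with $n_e=0$ if there were none. A *level* is a number $\theta\in\{2^{-1},\dots,2^{-T}\}$. At level $\theta$, set $b_e=\min\{1,L/(\theta n_e)\}$, with $b_e=1$ if $n_e=0$. The model treats a visit to $e=(h,s,a)$ as follows.

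- With probability $b_e$, the episode stops and every objective receives $2H-h+1$.
- Otherwise, the reward and next state are drawn uniformly from the first $n_e$ samples of $e$.

Let $U_i^\pi$ be the value of $\pi$ in this model. We add an objective $0$ whose true reward is zero, so that $U_0^\pi$ is the expected payment for stopping. It measures the uncertainty along $\pi$.

For $w\in\Delta_m$, let $\pi_w$ be the deterministic policy that maximizes $\sum_{i\in[m]}w_iU_i^\pi$, computed by backward induction with a fixed tie-breaking order. Write $\nu_i$ for $\pi_w$ when $w$ is the $i$-th vertex. Let $\mathcal W=\{w\in\Delta_m:mTw\in\mathbb Z^m\}$.

**Algorithm.** To *probe* objective $i$ is to play $\nu_i$. Define
$$c_i(\lambda)=\max_{j\ne i}\lambda_j,\qquad \omega(\Delta)=\min\{\Delta,\Delta^2/\mu\},$$
with $\omega(\Delta)=\Delta$ if $\mu=0$. The fee for a probe is $C_i(\lambda)=Hc_i(\lambda)$, except that $C_i(\lambda)=0$ when $\mu=0$ and $(H+\iota)c_i(\lambda)\le\lambda_i\iota$.

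The algorithm follows the rent-or-buy principle. It accumulates in $B$ the loss attributable to its uncertainty about the ideal point, and probes when the fee is small relative to $B$. We assume $\tau\ge4m$, since otherwise our upper bounds hold for any learner. Let $\theta_0$ be the smallest level that is at least $\sqrt{m/\tau}$.

> **Algorithm 1: `ProbeRL`**
>
> **Initialize:** $B=0$; $N_\theta=0$ for all levels; $\theta_i=1/2$ and $z_i=0$ for $i\in[m]$.
>
> **For** $t=1,\dots,T$:
>
> 1. For each $i$, while $\theta_i\ge\tau^{-1/2}$ and $U_0^{\nu_i}\le\theta_iH$ at level $\theta_i$: set $z_i\leftarrow U_i^{\nu_i}$, then halve $\theta_i$.
> 2. Observe $\lambda^t$. Call $i$ *eligible* if $\theta_i\ge\tau^{-1/2}$ and $C_i(\lambda^t)(N_{\theta_i}+1)\le B$.
> 3. *(Probe.)* If some objective is eligible, choose an eligible $i$ uniformly at random. Play $\nu_i$ at level $\theta_i$ and increase $N_{\theta_i}$ by one.
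> 4. *(Main episode.)* Otherwise, play the mixture $\pi$ of $\{\pi_w:w\in\mathcal W\}$ that minimizes $f_\mu(\lambda^t\odot(z+\iota\mathbf 1-U^\pi))$ at level $\theta_0$. Increase $B$ by $\max_i\omega(\lambda_i^t\theta_iH)$.

Step 4 is a convex program with at most $(mT+1)^m$ variables, so its size is polynomial for fixed $m$.

**Theoretical Result.**

**Theorem 5.1 (Theoretical Guarantee for `ProbeRL`).** *For every single preference $\lambda$, all $\iota,\mu\ge0$ and all $T$,*
$$\mathrm{Reg}\le\tilde O\big(\lambda_1\sqrt{mDT}+\mathrm{Price}\big).$$
*If the ideal point is given, running only Step 4 with $z=V^*$ removes the second term.*

**Corollary 5.2.** *Assume (1), (2) and $T\ge HSA$. For every $\mu\ge0$,*
$$\mathrm{Reg}^*=\tilde\Theta_m\big(\lambda_1\sqrt{DT}+\mathrm{Price}\big).$$

**Remark 5.3 (Discussion on $\mu$).** In the bounds of Qiu et al., smoothing improves only lower-order terms. Here it improves the price once $\mu$ exceeds $(\Gamma/T)^{1/3}$, and makes it negligible once $\mu\gtrsim\lambda_2H$. This gives no shortcut to the unsmoothed target, because the approximation error adds $T\mu\log m$.

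## 6 Extension to Random Preferences

A learner that traverses the Pareto front serves many preferences. A user who cares almost only about objective $i$ makes it cheap to probe that objective. The regret should therefore depend on how often such users arrive.

For $u\in(0,1]$, let $Q_i(u)=\inf\{x\ge0:\rho(c_i(\lambda)\le x)\ge u\}$, and let $\bar\lambda_i=\mathbb E_\rho\lambda_i$. Define
$$\mathfrak p(\rho)=\max_{i\in[m]}\ \inf_{0<u\le1}\Big\{uQ_i(u)+\frac{\bar\lambda_i}{\sqrt{\tau u}}\Big\}.$$
The first term is the cost of probing on the cheapest fraction $u$ of episodes. The second is the cost of the remaining error in $V_i^*$.

**Theorem 6.1 (Every Preference Distribution).** *Assume (1), $\mu=\iota=0$ and $T\ge HSA$. For every distribution $\rho$ on $\Delta_m$,*
$$\frac{c\,HT\,\mathfrak p(\rho)}{m\log(2\tau)}\le\mathrm{Reg}^*\le\tilde O\big(m^2HT\,\mathfrak p(\rho)\big).$$
*`ProbeRL` attains the upper bound without knowing $\rho$.*

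A regularizer $\iota$ changes every gap by at most $\iota$, so the theorem persists up to an additive $\iota T$. A larger regularizer makes some probes free. The next theorem describes this transition.

**Theorem 6.2 (Dirichlet Preferences).** *Let $\rho=\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ and $\beta=\alpha(m-1)$. Assume (1), $A\ge m+1$, $S\ge2m+6$, $\mu=0$, $0\le\iota\le H$ and $T\ge HSA$. Then*
$$\mathrm{Reg}^*=\tilde\Theta_{m,\alpha}\Big(\min\Big\{H(HSA)^{\frac{\beta+1}{3\beta+2}}\,T^{\frac{2\beta+1}{3\beta+2}},\ (H/\iota)^{\beta/2}\sqrt{DT}\Big\}\Big),$$
*and `ProbeRL` attains this rate.*

The uniform distribution has $\alpha=1$, which gives the exponent $(2m-1)/(3m-1)$. This equals $3/5$ for two objectives and tends to $2/3$ as $m$ grows.

## 7 Theoretical Analysis

Complete proofs are in the appendix.

### 7.1 Proof Sketch of Theorem 4.1

The optimal policy mixes two actions with known values. A third action leads to $\Omega(HSA)$ hidden alternatives, one of which may raise $\lambda_1V_1^*$ by $\Delta$. That alternative is never worth playing, but it shifts the optimal mixture. Ignoring it costs order $\Delta^2/(\Delta+\mu)$ in accuracy. Ruling it out takes order $\lambda_1^2D/\Delta^2$ episodes, each costing order $\lambda_2H$.

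### 7.2 Proof Sketch of Theorem 5.1

All objectives together need $\tilde O(HSA/\theta^2)$ probes at level $\theta$. A weighted error $\Delta$ in the ideal point costs $O(\omega(\Delta))$ in a main episode. The eligibility rule bounds all fees by $\tilde O(B)$, so it remains to bound $B$. For any target accuracy, $B$ grows slowly once it can pay for the probes that this accuracy requires.

### 7.3 Proof Sketch of Theorems 6.1 and 6.2

The upper bounds use the same budget argument. For the lower bound in Theorem 6.1, we use a short Pareto front whose slope matches a substantial share of the preferences. For Theorem 6.2, we make all objectives conflict, so that probes are cheap only near the vertices of the simplex.

## 8 Conclusion

We determined the regret caused by the unknown ideal point in Tchebycheff MORL, and how smoothing, regularization and varied preferences reduce it. Three questions remain open: the exact dependence on $m$ outside the term $\mathrm{Price}$, a formula for arbitrary $\rho$ with arbitrary $\mu$ and $\iota$, and the deterministic policy class.

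## References

- S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. *EC*, 2014.
- H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.
- N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Regret minimization under partial monitoring. *Mathematics of Operations Research*, 2006.
- Z. Chen and Z. Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.
- W. C. Cheung. Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards. arXiv:1905.06466, 2019.
- C. Dann, L. Li, W. Wei, and E. Brunskill. Policy certificates: Towards accountable reinforcement learning. *ICML*, 2019.
- O. D. Domingues, P. Ménard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.
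- A. Kubo, K. Nakanishi, and S. Ishii. A single deep preference-conditioned policy for learning Pareto coverage sets. arXiv:2605.08946, 2026.
- H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.
- C. Li, Y. Shu, S. Gao, S. Qiu, and G. Jiang. Safe multi-objective reinforcement learning: Zero constraint violation and primal-averaging convergence. arXiv:2610.39409, 2026.
- X. Lin, X. Zhang, Z. Yang, F. Liu, Z. Wang, and Q. Zhang. Smooth Tchebycheff scalarization for multi-objective optimization. arXiv:2402.19078, 2024.
- P. Manupriya et al. Multi-agent multi-armed bandits with minimum reward guarantee fairness. arXiv:2502.15240, 2025.
- P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent, and M. Valko. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.
- S. Qiu, D. Zhang, R. Yang, B. Lyu, and T. Zhang. Traversing Pareto optimal policies: Provably efficient multi-objective reinforcement learning. arXiv:2407.17466, 2024.
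- Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.
- J. Wu, V. Braverman, and L. Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. *NeurIPS*, 2021.
- T. Yu, Y. Tian, J. Zhang, and S. Sra. Provably efficient algorithms for multi-objective competitive RL. *ICML*, 2021.
- Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.

# Appendix

## A Proofs for Section 3

All lower bounds use two standard facts.

**(F1)** Suppose that two MOMDPs differ only at a triple $e$. The KL divergence between the laws of the interaction equals the expected number of visits to $e$ in the first MOMDP, times the KL divergence at $e$ (see Domingues et al., 2021). If it is at most $1/2$, Pinsker's inequality gives total variation at most $1/2$.

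**(F2)** Suppose that $\mathrm{TV}(P,P')\le1/2$, and that $\phi,\phi'\ge0$ satisfy $\phi+\phi'\ge a$ pointwise. Then $\mathbb E_P\phi+\mathbb E_{P'}\phi'\ge a/2$, by integrating against $\min\{P,P'\}$.

### A.1 Proof of Proposition 3.3

Let a policy play the three arms with probabilities $p,q_2,q_3$, and put $\hat v=1-q_2/4-3q_3/4$. Then $g_1-g_2=v-\hat v-pv$, which vanishes for some policy with $p=0$. Since $F_\lambda=\iota/2+(g_1+g_2)/4+|g_1-g_2|/4$, we get
$$\mathrm{Gap}_\lambda=\tfrac14p(\tfrac54-v)+\tfrac14|v-\hat v-pv|\ge\tfrac1{16}\big(p+|v-\hat v|\big).$$

If the claim fails, there are $T_0$ and a set $E$ of positive measure on which $\mathrm{MixReg}\le T^{2/3}/200$ for all $T\ge T_0$. By Steinhaus's theorem, $E-E$ contains a neighborhood of zero. So for large $T$, the set $E$ contains points $v$ and $v'=v+\delta$ with $\delta=T^{-1/3}$.

Apply the display to the mixture of the played policies. In both instances, the first arm has at most $0.08\,T^{2/3}$ expected pulls, and $\hat v$ has expected error at most $0.08\,\delta$. As $\mathrm{kl}(v,v')\le16\delta^2/3$, (F1) applies. By (F2), the two expected errors sum to at least $\delta/2$, a contradiction. ∎

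## B Proofs for Section 4

### B.1 The Hard Instances

Fix $2\le k\le m$ with $A\ge k+1$ and $S\ge2k+6$. Fix $\gamma_1,\dots,\gamma_k\in[0,\frac14]$, and put $\gamma_i=0$ for $i>k$. Let
$$G=\lfloor H/2\rfloor\ge H/3,\qquad H_0=\lfloor H/4\rfloor,\qquad d=\lfloor\log_2S\rfloor-2.$$
The instance $M_0$ has the following transitions.

- At $s_1$, action $j\le k$ leads to an absorbing state called *anchor $j$*. Every other action leads to a waiting state. We call such an episode a *probe*.
- At the waiting state, action $1$ stays there if $h\le H_0$. In every other case the agent moves to the root of a binary tree of depth $d$.
- At an internal node, action $1$ goes left and the others go right.
- At a leaf, every action leads to one of two absorbing states $s_+,s_-$, with probability $1/2$ each.

This uses $2^{d+1}+k+3\le S$ states. Every episode is absorbed by step $H_0+d+3\le H-G+1$.

Rewards are paid only in the last $G$ steps. Anchor $j$ pays $\frac12-\gamma_i\mathbb 1\{i\ne j\}$ to objective $i$. The state $s_+$ pays $1$ to objective $1$. All other rewards are zero.

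There are $J=H_02^dA\ge HSA/64$ reachable triples at the leaves, and each can be reached with certainty. For such a triple $e$ and $\delta\in(0,\frac14]$, the instance $M_e$ raises the probability of $s_+$ at $e$ to $\frac12+\delta$. Subscripts $0$ and $e$ refer to these instances.

For a policy, let $q_j$, $p$ and $p_e\le p$ be the probabilities of choosing anchor $j$, probing, and visiting $e$. They are the same in all instances. Put $q_i=0$ for $i>k$. In $M_0$, every $V_i^*$ equals $G/2$, and
$$g_i=G\big[\gamma_i(1-p-q_i)+\tfrac p2\mathbb 1\{i\ne1\}\big].\tag{3}$$
In $M_e$, the gap $g_1$ is larger by $G\delta(1-p_e)$ and the other gaps are unchanged. We write $x_i=\lambda_i(\iota+g_i)$.

**Lemma B.1.** *Let $n$ be the expected number of probes in $M_0$, and suppose that $n\le HSA/(512\delta^2)$. Then some leaf triple $e$ has at most $n/J$ expected visits in $M_0$, and the interactions with $M_0$ and $M_e$ are within total variation $1/2$.*

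*Proof.* Take the least visited leaf triple. We have $\mathrm{kl}(\frac12,\frac12+\delta)=-\frac12\log(1-4\delta^2)\le4\delta^2$ and $4\delta^2n/J\le1/2$. Apply (F1). ∎

The next lemma is the bound of Domingues et al. (2021), in the form we need.

**Lemma B.2.** *Assume (1) and $\tau\ge1$, and suppose that $\|\lambda\|_\infty\ge a$ almost surely. Every learner has $\mathrm{Reg}\ge ca\sqrt{DT}/m$ on some MOMDP, even if it is given the ideal point. The factor $1/m$ is absent if $\mu=0$. For a single preference, the same holds for $\mathrm{MixReg}$.*

*Proof.* Take $k=2$, $\gamma=0$ and $\delta=(512\tau)^{-1/2}$, and give every objective the reward of objective $1$. All instances $M_e$ have the same ideal point, so the learner may be told its value.

By Lemma B.1 and $J\ge4$, some $e$ has at most $T/4+T/2$ expected visits in $M_e$. There, all gaps equal $g=G\delta(1-p_e)$. The derivative of $f_\mu((\iota+g)\lambda)$ in $g$ is at least $\|\lambda\|_\infty/m$, and equals $\|\lambda\|_\infty$ if $\mu=0$. So the regret is at least $aG\delta T/(4m)$, without the factor $1/m$ if $\mu=0$. ∎

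### B.2 Proof of Theorem 4.1

Take $k=2$, $\gamma_1=\lambda_2/(4\lambda_1)$ and $\gamma_2=1/4$. Set
$$\ell=\lambda_2G/4,\qquad \Delta=64\sqrt{\varepsilon(\varepsilon+\mu)},\qquad \delta=\Delta/(\lambda_1G).$$
By the hypotheses, each of $\Delta$, $(\lambda_1-\lambda_2)\iota$ and $\mu\log m$ is at most $\ell/2$. In particular, $\delta\le1/8$. In $M_0$, anchor $1$ dominates probing, so no Pareto optimal policy probes.

**Part 1) The loss of a policy.** By (3), in $M_0$,
$$x_1+x_2=(\lambda_1+\lambda_2)\iota+\ell(1+p),\qquad \zeta:=x_1-x_2=(\lambda_1-\lambda_2)\iota+\ell(q_2-q_1-2p).$$
In $M_e$, the coordinate $x_1$ is larger by $\Delta(1-p_e)$. Policies with $p=0$ attain both $\zeta=0$ and $\zeta=-\Delta$.

Let $\psi(\zeta)=\mu\log\cosh(\zeta/(2\mu))$, or $\psi(\zeta)=|\zeta|/2$ if $\mu=0$. This function is even, convex and $\frac12$-Lipschitz, and
$$y:=f_\mu(x_1,x_2)=\tfrac12(x_1+x_2)+\mu\log2+\psi(x_1-x_2).$$
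In $M_0$, the quantity $y$ exceeds its value at $(p,\zeta)=(0,0)$ by $\ell p/2+\psi(\zeta)$. In $M_e$, it exceeds its value at $(p,\zeta)=(0,-\Delta)$ by
$$\tfrac12(\ell p-\Delta p_e)+\psi(\zeta+\Delta-\Delta p_e)\ge\tfrac12\ell p-\Delta p_e+\psi(\zeta+\Delta)\ge\psi(\zeta+\Delta).$$

Next, $F_\lambda\ge f_\mu(y,\lambda_3\iota,\dots,\lambda_m\iota)$, with equality if $p=0$. We always have $y\ge\lambda_2\iota+\ell/2\ge\lambda_2\iota+\mu\log m$. On that range, the right side has derivative at least $1/2$ in $y$. Hence
$$\mathrm{Gap}_0\ge\ell p/4+\psi(\zeta)/2,\qquad \mathrm{Gap}_e\ge\psi(\zeta+\Delta)/2.\tag{4}$$

For $t\ge0$, integrating $\tanh t\ge t/(1+t)$ gives $\log\cosh t\ge t^2/(2+2t)$. Since $\psi$ is even and convex, every policy satisfies
$$\mathrm{Gap}_0+\mathrm{Gap}_e\ge\psi(\Delta/2)\ge\frac{\Delta^2}{8(4\mu+\Delta)}.$$

**Part 2) The number of probes.** Suppose that $n\le HSA/(512\delta^2)$. Lemma B.1 and (F2), applied to $\hat\pi$, give $2\varepsilon\ge\Delta^2/(16(4\mu+\Delta))$. That is,
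$$\Delta^2\le128\varepsilon\mu+32\varepsilon\Delta.$$
By the choice of $\Delta$, the first term is less than $\Delta^2/2$ and the second is at most $\Delta^2/2$. This is a contradiction, so
$$n>\frac{HSA\,\lambda_1^2G^2}{512\Delta^2}\ge\frac{c\lambda_1^2D}{\varepsilon(\varepsilon+\mu)}.$$
Applying (4) to the mixture of the played policies gives $\mathrm{MixReg}_0\ge\ell n/4$. ∎

### B.3 Proof of Corollary 4.2

Let $R$ be the learner's worst-case $\mathrm{MixReg}$, and let $c_0=1/(2\cdot1536^2)$. The condition on $\tau$ says that $\lambda_2HT\ge\Gamma^{1/3}T^{2/3}$, so we may assume $R<c_0\lambda_2HT$.

Since $\mu\le\lambda_2H$, Theorem 4.1 applies to the mixture of the played policies, with any $\varepsilon\in(R/T,c_0\lambda_2H)$. Letting $\varepsilon\downarrow R/T$ gives $R^2(R/T+\mu)\ge c\Gamma T$. Thus $R^3\ge c\Gamma T^2/2$ or $\mu R^2\ge c\Gamma T/2$. ∎

## C Proofs for Section 5

The lemmas in this appendix hold for every $\rho$. We draw $T$ independent samples for each triple in advance, and reveal the $j$-th at the $j$-th visit. This does not change the law of the interaction.

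### C.1 Lemmas for Theorem 5.1

**Lemma C.1 (Optimism and Certificates).** *Fix a Markov policy $\pi^\circ$ independent of the samples. With probability at least $1-1/T$, the following hold for all episodes, all levels $\theta$, all $i\in[m]$ and all $\pi$:*
$$V_i^{\pi^\circ}\le U_i^{\pi^\circ}+\theta H,\qquad U_i^\pi-2U_0^\pi-\theta H\le V_i^*\le U_i^{\nu_i}+\theta H.$$

*Proof.* Let $V_h$ be the true value function, for objective $i$, of either $\pi^\circ$ or a policy that is optimal at every state and step. For a sample at a triple $e$ of step $h$, let $Y=R_i+V_{h+1}(s')$, $y_e=\mathbb EY$ and $\xi=Y-y_e$. Put $\eta=\theta/H$, so that $|\eta\xi|\le1/2$.

The products $\prod_{j\le n}(1\pm\eta\xi_j)$ are positive with mean one. Apply Markov's inequality and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. With probability at least $1-2\exp(-L)$,
$$|\hat{\mathbb E}\xi|\le\eta\hat{\mathbb E}\xi^2+\frac{L}{\eta n},\tag{5}$$
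where $\hat{\mathbb E}$ averages the first $n$ samples. By a union bound, (5) holds for both choices of $V$ and all $e,n,i,\theta$ with probability at least $1-1/T$. When $n=n_e$ and $b_e<1$, its last term equals $Hb_e$.

Run a policy in the optimistic model and track a process $M\in[0,H]$, starting from $V_1(s_1)$. At step $h$, it equals the reward collected so far plus $V_h(s_h)$. Choosing the action replaces $V_h(s_h)$ by $y_e$. If the episode then stops, $M$ is frozen. Otherwise $M$ increases by a sampled $\xi$.

Let $\kappa$ be the probability of stopping. It equals the expected sum of $b_e$ over visited triples. Since $0\le y_e\le H-h+1$, the final value of $M$ satisfies
$$U_i^\pi-U_0^\pi\le\mathbb EM_{\rm end}\le U_i^\pi-H\kappa,\qquad H\kappa\le U_0^\pi.$$

Let $\phi_+(M)=M+\eta(H-M)^2$ and $\phi_-(M)=M-\eta M^2$. Both have derivative in $[0,1]$ on $[0,H]$. By (5), a sampling step at $e$ lowers $\mathbb E\phi_+$ by at most $Hb_e$, and raises $\mathbb E\phi_-$ by at most $Hb_e$.

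Suppose first that the policy being run is the one that defines $V$. Choosing the action preserves the mean of $M$, so it does not lower $\mathbb E\phi_+$. Therefore
$$V_1(s_1)\le\mathbb E\phi_+(M_{\rm end})+H\kappa\le U_i^\pi+\theta H.$$
Since $\nu_i$ maximizes $U_i^\pi$, this proves both upper bounds.

Suppose next that $V$ is optimal and $\pi$ is arbitrary. Choosing the action cannot raise $M$. Therefore
$$U_i^\pi-U_0^\pi-\theta H\le\mathbb E\phi_-(M_{\rm end})\le V_i^*+H\kappa\le V_i^*+U_0^\pi.\qquad∎$$

Define the *surplus* of episode $t$ by
$$o_t=\max_{0\le i\le m}\big(U_i^{\pi^t}-V_i^{\pi^t}\big),$$
computed at the level used in that episode. Note that $o_t\ge U_0^{\pi^t}\ge0$.

**Lemma C.2 (Surplus).** *Fix a level $\theta$ and a finite set $W\subseteq\Delta_m$. Let $\mathcal T$ be a set of episodes whose membership is decided before each episode starts. Suppose that these episodes play mixtures of $\{\pi_w:w\in W\}$ at level $\theta$. Then*
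$$\mathbb E\sum_{t\in\mathcal T}o_t\le\frac{\theta H}2\,\mathbb E|\mathcal T|+O\Big(\frac{H^2SA\,L(L^2+\log|W|)}\theta\Big).$$

*Proof.* Put $\eta=\theta/(4H)$ and $k_0=\lfloor\log_2T\rfloor+1$. Call a possible vector $\mathbf n=(n_e)_e$ a *profile*. A profile and the samples determine the value functions $U_{i,h+1}^{\pi_w}$. By backward induction, these use only samples from steps after $h$.

For $e$ at step $h$, let $Y=R_i+U_{i,h+1}^{\pi_w}(s')\in[0,2H-h+1]$. Holding the value function fixed, let $y$ and $\sigma^2$ be the true mean and variance of $Y$. For $0\le k<k_0$, let $\hat y_k$ be its average over the first $2^k$ samples of $e$. Define
$$Z_{e,k}(\mathbf n)=\max_{w\in W,\ 0\le i\le m}\eta2^k\big(\hat y_k-y-\eta\sigma^2\big)_+.$$

**Part 1) Decoupling.** Fix $k$ and a deterministic sequence of profiles $\mathbf n^1,\dots,\mathbf n^T$. Condition on all samples from steps after $h$. The variables $\max_tZ_{e,k}(\mathbf n^t)$, for $e$ at step $h$, are then independent.

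Since $\eta|Y-y|\le1$, we have $\mathbb E\exp(\eta(Y-y))\le\exp(\eta^2\sigma^2)$. So each of these variables has conditional exponential moment at most $\Lambda=1+T(m+1)|W|$. Integrating out steps $1,\dots,H$ in turn gives
$$\mathbb E\exp\Big(\sum_e\max_tZ_{e,k}(\mathbf n^t)\Big)\le\Lambda^{HSA}.$$

A nondecreasing sequence of profiles is determined by the first time, if any, at which each count reaches each power of two. So there are at most $(T+1)^{HSAk_0}$ such sequences. Sum the last bound over them and apply Jensen's inequality. For the sequence that actually occurs, we obtain
$$\mathbb E\sum_e\max_tZ_{e,k}(\mathbf n^t)\le HSA\big(\log\Lambda+k_0\log(T+1)\big).\tag{6}$$

**Part 2) One episode.** Given the data before episode $t$, define
$$r_t(e)=4Hb_e+\frac{2Z_{e,k}(\mathbf n^t)}{\eta2^k}\quad\text{if }n_e=2^k,\qquad r_t(e)=4H\quad\text{if }n_e=0.$$
Run $\pi_w$ in the true MOMDP. Let $M_h\in[0,2H]$ be the reward of objective $i$ collected before step $h$, plus $U_{i,h}^{\pi_w}(s_h)$. Let $M_h'$ be the conditional mean of $M_{h+1}$ at step $h$. The Bellman equation of the optimistic model gives
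$$2(M_h-M_h')_+\le2\eta\sigma^2+r_t(e_h).$$

The function $\Psi(M)=M+2\eta M^2$ has derivative in $[1,2]$ on $[0,2H]$. Therefore
$$\Psi(M_h)\le\Psi(M_h')+2\eta\sigma^2+r_t(e_h)=\mathbb E[\Psi(M_{h+1})\mid\text{past}]+r_t(e_h).$$
We have $M_1=U_i^{\pi_w}$, and $M_{H+1}\in[0,H]$ is the return. Summing over $h$ gives, for every $i$,
$$U_i^{\pi_w}-V_i^{\pi_w}\le\theta H/2+\mathbb E_{\pi_w}\sum_hr_t(e_h).$$
Averaging over the mixture gives the corresponding bound on $o_t$.

**Part 3) Summation.** A triple is visited at most once while $n_e=0$, and at most $2^k$ times while $n_e=2^k$. Along the actual trajectories,
$$\sum_{t,h}r_t(e_h^t)\le4H\cdot HSA\Big(1+\frac{k_0L}\theta\Big)+\frac2\eta\sum_{k<k_0}\sum_e\max_tZ_{e,k}(\mathbf n^t).$$
Take expectations and use (6). ∎

**Lemma C.3 (Stability).** *Let $\pi^*$ minimize $F_\lambda$. Let $x$ and $x^*$ be the vectors $\lambda\odot(\iota\mathbf 1+g)$ of $\pi$ and $\pi^*$. If $\|d\|_\infty\le\Delta$, $\epsilon\ge0$ and $f_\mu(x+d)\le f_\mu(x^*+d)+\epsilon$, then*
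$$\mathrm{Gap}_\lambda(\pi)\le2\epsilon+3\omega(\Delta).$$

*Proof.* The Lipschitz property gives $\mathrm{Gap}\le\epsilon+2\Delta$. For $\mu>0$, let $w=\nabla f_\mu(x)$ and $w^*=\nabla f_\mu(x^*)$. The value set is convex, so $\langle w^*,x-x^*\rangle\ge0$. Thus
$$\mathrm{Gap}\ge f_\mu(x)-f_\mu(x^*)-\langle w^*,x-x^*\rangle=\mu\,\mathrm{KL}(w^*\|w)\ge\tfrac\mu2\|w-w^*\|_1^2.$$
Convexity and Hoeffding's lemma give
$$f_\mu(x)+\langle w,d\rangle\le f_\mu(x+d)\le f_\mu(x^*)+\langle w^*,d\rangle+\frac{\Delta^2}{2\mu}+\epsilon.$$
Combining the two displays,
$$\mathrm{Gap}\le\epsilon+\frac{\Delta^2}{2\mu}+\Delta\sqrt{\frac{2\,\mathrm{Gap}}\mu}\le\epsilon+\frac{3\Delta^2}{2\mu}+\frac{\mathrm{Gap}}2.\qquad∎$$

Let $\lambda_{\max}$ be an almost sure upper bound on $\|\lambda^t\|_\infty$. Let $B_T$ be the final budget, and let $N_{\ge\vartheta}$ be the total number of probes at levels at least $\vartheta$.

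**Lemma C.4 (Regret and Budget).** *`ProbeRL` satisfies*
$$\mathbb EN_{\ge\vartheta}=\tilde O(HSA/\vartheta^2),\qquad \mathrm{Reg}\le\tilde O\big(\lambda_{\max}\sqrt{mDT}+\mathbb EB_T\big).$$

*Proof.* Let $\mathcal T_\theta$ be the set of probes at level $\theta$. By Step 1, each has $o_t>\theta H$. Lemma C.2, with $W$ the set of vertices, therefore gives
$$\theta H\,\mathbb E|\mathcal T_\theta|\le\mathbb E\sum_{t\in\mathcal T_\theta}o_t=O(L^3H^2SA/\theta).\tag{7}$$
Summing over levels proves the first claim.

For episode $t$, apply Lemma C.1 with $\pi^\circ$ a Markov minimizer of $F_{\lambda^t}$. Every policy has
$$\mathrm{Gap}_\lambda\le\max_j\lambda_jg_j\le\lambda_{\max}H,$$
so the failure events contribute at most $\lambda_{\max}H$ in total. On the good event, Step 1 maintains $|z_i-V_i^*|\le6\theta_iH$.

*Probes.* A probe of $i$ has $\mathrm{Gap}\le\lambda_i^tg_i+C_i(\lambda^t)$. This follows from the last display, except in the case where the fee is set to zero. In that case, $F_{\lambda^t}=\lambda_i^t(\iota+g_i)$ for every policy.

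Lemma C.1 gives $g_i\le o_t+\theta_iH\le2o_t$. By (7), summed over $\theta\ge\tau^{-1/2}$, these terms contribute $\tilde O(\lambda_{\max}\sqrt{DT})$. The $n$-th probe at a level has fee at most $B_T/n$, and $O(L)$ levels are used. So the fees total $O(L^2)B_T$.

*Main episodes.* Every $w\in\Delta_m$ is within $\ell_1$-distance $1/T$ of some $w'\in\mathcal W$. Hence $\langle w,U^{\pi_{w'}}-U^{\pi^\circ}\rangle\ge-2H/T$. By the minimax theorem, some mixture available in Step 4 satisfies
$$U_i\ge U_i^{\pi^\circ}-2H/T\ge V_i^{\pi^\circ}-\theta_0H-2H/T\qquad\text{for all }i\in[m].$$
So Lemma C.3 applies to $\pi^t$, with $d=\lambda^t\odot(z-V^*)$ and $\epsilon=\lambda_{\max}(o_t+\theta_0H+2H/T)$.

Since $\omega(6\Delta)\le36\,\omega(\Delta)$, the terms $3\omega$ total at most $108B_T$. By Lemma C.2 with $\log|\mathcal W|=O(mL)$, the terms $2\epsilon$ have expected total
$$\lambda_{\max}\tilde O\big(\theta_0HT+mH^2SA/\theta_0\big)=\tilde O\big(\lambda_{\max}\sqrt{mDT}\big).\qquad∎$$

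To bound the budget, fix targets $\vartheta_i\ge\tau^{-1/2}$ and fees $y_i\ge0$. These are used only in the analysis. Call an episode *funded* if, after Step 1, every $i$ with $\theta_i\ge\vartheta_i$ satisfies $y_i(N_{\theta_i}+1)\le B$. This is determined before $\lambda^t$ is drawn.

The budget never decreases. Considering the last unfunded episode shows that the increments in all unfunded episodes total at most
$$\max_iy_i(N_{\ge\vartheta_i}+1)+\lambda_{\max}H.\tag{8}$$

### C.2 Proof of Theorem 5.1

Set
$$\Delta=\max\big\{(\Gamma/T)^{1/3},\ (\mu\Gamma/T)^{1/4},\ \lambda_1H/\sqrt\tau\big\}.$$
Take $y_1=\lambda_2H$ and $\vartheta_1=\Delta/(\lambda_1H)$. For $i\ge2$, take $y_i=\lambda_1H$ and $\vartheta_i=\Delta/(\lambda_2H)$, which is infinite if $\lambda_2=0$. Then $C_i(\lambda)\le y_i$ for all $i$.

In a funded main episode, no objective is eligible. So $\theta_i<\vartheta_i$ for all $i$, and the budget grows by at most $\omega(\Delta)$. The maximum in (8) has only two distinct terms. Lemma C.4 therefore gives
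$$\mathbb EB_T\le T\omega(\Delta)+\tilde O(\Gamma/\Delta^2)+3\lambda_1H.$$

We have $\Gamma/\Delta^2\le\mathrm{Price}$. If $\Delta$ equals one of its first two entries, then $T\omega(\Delta)\le\Gamma/\Delta^2$. Otherwise $T\omega(\Delta)\le\lambda_1\sqrt{DT}$. Lemma C.4 now proves the bound. If $z=V^*$ is given, only the main-episode estimate is needed, with $d=0$. ∎

### C.3 Proof of Corollary 5.2

Combine Theorem 5.1, Lemma B.2 and Corollary 4.2. When Corollary 4.2 does not apply, either $\lambda_2<\lambda_1/\sqrt\tau$ or $\mu\log m>\lambda_2H/24$. In both cases $\mathrm{Price}\le\lambda_1\sqrt{24DT\log m}$, so Lemma B.2 suffices. ∎

## D Proofs for Section 6

Throughout this appendix, $\mu=0$ and the entries of $\lambda$ are not sorted.

### D.1 Lemmas for Theorems 6.1 and 6.2

**Lemma D.1.** *Let $u_i\in(0,1]$ and $y_i\in[0,H]$ satisfy $\rho(C_i\le y_i)\ge u_i$. Then `ProbeRL` has*
$$\mathrm{Reg}\le\tilde O\Big(T\sum_i\Big[u_iy_i+\frac{mH\bar\lambda_i}{\sqrt{\tau u_i}}\Big]\Big).$$

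*Proof.* Take $\vartheta_i=(\tau u_i)^{-1/2}$. By Lemma C.4, the expectation of (8) is $\tilde O(T\sum_iu_iy_i+mH)$.

A funded episode increases $B$ by at most $H\sum_i\bar\lambda_i\theta_i$ in conditional expectation. If it has $\theta_i=\theta\ge\vartheta_i$, it probes $i$ with conditional probability at least $u_i/m$. So the expected number of such episodes is at most $m\,\mathbb E|\mathcal T_\theta|/u_i$. By (7),
$$\mathbb E\sum_{t\text{ funded}}\theta_i\le T\vartheta_i+\sum_{\theta\ge\vartheta_i}\tilde O\Big(\frac{mHSA}{u_i\theta}\Big)=\tilde O\Big(\frac{mT}{\sqrt{\tau u_i}}\Big).$$
Now apply Lemma C.4. The terms $mH$ and $\sqrt{mDT}$ are absorbed because $\sum_i\bar\lambda_i=1$ and $u_i\le1$. ∎

Consider the instances of Section B.1 with $\gamma_1,\dots,\gamma_k>0$ and $\delta\le\gamma_1$. Call $\lambda$ *balanced* if $\lambda_1,\dots,\lambda_k>0$, and each of $M_0$ and $M_e$ has a policy with $p=0$ and $x_1=\dots=x_k=F_\lambda$. This does not depend on $e$. Put $a_i=\lambda_iG\gamma_i$ and $\Sigma=\sum_{i\le k}1/a_i$.

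**Lemma D.2.** *Let $\mathcal B$ be a measurable set of balanced preferences. If the expected number of probes in $M_0$ is at most $HSA/(512\delta^2)$, then some $e$ satisfies*
$$\mathrm{Reg}_0+\mathrm{Reg}_e\ge\frac T2\,\mathbb E_\rho\Big[\frac\delta{\gamma_1\Sigma}\Big(1-\frac1{a_1\Sigma}\Big);\ \mathcal B\Big].$$

*Proof.* Fix a balanced $\lambda$. Put $\eta=\delta/\gamma_1\le1$ and $Y=k-1+\sum_{i\le k}\iota/(G\gamma_i)$.

By (3) and $\gamma_i\le1/4$, we have $\sum_{i\le k}x_i/a_i\ge Y+p$ in $M_0$, with equality if $p=0$. In $M_e$, the sum is larger by $\eta(1-p_e)$, so it is at least $Y+\eta$, again with equality if $p=0$. By balance, the optimal losses are at most $Y/\Sigma$ and $(Y+\eta)/\Sigma$.

For any policy, its coordinates in $M_e$ therefore satisfy
$$x_1\le(Y+\eta)/\Sigma+\mathrm{Gap}_e,\qquad x_i\le Y/\Sigma+\mathrm{Gap}_0\quad(i\ge2).$$
The second bound holds because those coordinates agree in the two instances. Dividing by $a_i$ and summing gives
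$$\mathrm{Gap}_0+\mathrm{Gap}_e\ge\frac\eta\Sigma\Big(1-\frac1{a_1\Sigma}\Big).$$

Choose $e$ by Lemma B.1. The preference $\lambda^t$ is independent of the earlier history and of the learner's random seed. So (F2) applies to $\pi^t$ conditionally on $\lambda^t$. Sum over $t$. ∎

### D.2 Proof of Theorem 6.1

The upper bound is Lemma D.1 with $y_i=HQ_i(u_i)$. If $\mathfrak p(\rho)<4/\sqrt\tau$, the lower bound follows from Lemma B.2 with $a=1/m$. So assume $\mathfrak p(\rho)\ge4/\sqrt\tau$, and relabel so that objective $1$ attains the maximum. In particular, $\bar\lambda_1>0$.

**Part 1) Choosing the instance.** Set
$$\varrho=\mathfrak p(\rho)/2,\qquad u=\frac{\bar\lambda_1^2}{\tau\varrho^2}\le\frac{\bar\lambda_1}4,\qquad Q=Q_1(u),\qquad \delta_0=\frac\varrho{\bar\lambda_1}.$$
Since $\bar\lambda_1/\sqrt{\tau u}=\varrho$, the definition of $\mathfrak p$ gives $uQ\ge\varrho$. Thus $4\delta_0\le Q\le1$. Also $\rho(c_1<Q)\le u$, so
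$$\mathbb E_\rho\big[\lambda_1;\ c_1\ge4\delta_0,\ \lambda_1\ge\bar\lambda_1/4\big]\ge\bar\lambda_1/2.$$

On this event, $c_1/\lambda_1$ lies in $[4\delta_0,4/\bar\lambda_1]$. The ratio of these endpoints is $1/\varrho\le\sqrt\tau$. Split the event by dyadic ranges of $c_1/\lambda_1$ and by the index that attains $c_1$. After relabeling, there is $\sigma\ge4\delta_0$ such that $\mathcal B=\{\lambda:\lambda_1>0,\ \sigma\le\lambda_2/\lambda_1\le2\sigma\}$ satisfies
$$\mathbb E_\rho[\lambda_1;\mathcal B]\ge\frac{\bar\lambda_1}{2m\log_2(2\tau)}.$$

Take $k=2$, $\delta=\gamma_1=\delta_0/51$ and $\gamma_2=\delta/\sigma\le1/4$. On $\mathcal B$, we have $r:=a_2/a_1\in[1,2]$. Both equations $a_1q_2=a_2q_1$ and $a_1(1+q_2)=a_2q_1$ then have solutions in $\Delta_2$. The other coordinates vanish when $p=0$. So every $\lambda\in\mathcal B$ is balanced, and the integrand in Lemma D.2 equals
$$\frac{a_1r}{(1+r)^2}\ge\frac29\lambda_1G\delta.$$

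**Part 2) Counting probes.** If $\mathrm{Reg}_0\ge GT\varrho$, we are done. Suppose otherwise.

In $M_0$, anchor $2$ has loss $\lambda_1G\delta$, while (3) gives $F_\lambda\ge c_1(\lambda)Gp/2$ for every policy. Let $p_t$ be the probing probability of $\pi^t$. Then
$$\mathbb E\sum_tp_tc_1(\lambda^t)\le2\,\mathrm{Reg}_0/G+2T\bar\lambda_1\delta\le4T\varrho.$$
Separating the episodes with $c_1<Q$, the expected number of probes is at most
$$Tu+\frac{4T\varrho}Q\le5Tu=\frac{5HSA}{\delta_0^2}\le\frac{HSA}{512\delta^2}.$$
Lemma D.2 now gives
$$\mathrm{Reg}_0+\mathrm{Reg}_e\ge\frac{TG\delta\bar\lambda_1}{18m\log_2(2\tau)}\ge\frac{c\,HT\varrho}{m\log(2\tau)}.\qquad∎$$

### D.3 Proof of Theorem 6.2

Constants in this proof may depend on $m$ and $\alpha$. Put
$$X=\max\{\tau^{-1/(3\beta+2)},\ \iota/H\}\le1.$$
The claimed rate equals $HT/\sqrt{\tau X^\beta}$. It is at most $HTX^{\beta+1}$, with equality if $X=\tau^{-1/(3\beta+2)}$.

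We have $1-\lambda_i\sim\mathrm{Beta}(\beta,\alpha)$ and $c_i\le1-\lambda_i\le mc_i$. Therefore $\rho(c_i\le x)=\Theta(x^\beta)$ for $x\in(0,1]$. The second largest entry of $\lambda$ is $\lambda_{(2)}=\min_ic_i$, so $\rho(\lambda_{(2)}\le x)=O(x^\beta)$ for all $x>0$.

**Part 1) Upper bound.** Apply Lemma D.1 with $u_i=\rho(c_i\le X/(4m))=\Theta(X^\beta)$. If $X=\tau^{-1/(3\beta+2)}$, take $y_i=HX$. If $X=\iota/H$, then $c_i\le X/(4m)$ implies $\lambda_i\ge3/4$ and $(H+\iota)c_i\le\lambda_i\iota$, so we can take $y_i=0$. Both cases give the claimed rate.

**Part 2) The cost of a probe.** Take $k=m$ and all $\gamma_i=1/4$, and put $\ell=G/4\ge H/12$. Let $q_1'=q_1+p$, and let $q_i'=q_i$ for $i\ge2$. In $M_0$, equation (3) reads
$$x_i/\lambda_i=\iota+\ell(1-q_i')+\ell p\,\mathbb 1\{i\ne1\}.\tag{9}$$

Fix $\lambda$ with positive entries and $\lambda_{(2)}>12X$, so that $\lambda_{(2)}\ell>\iota$. Let $v$ solve $\sum_i(\iota+\ell-v/\lambda_i)_+=\ell$, and let $I$ be the set of indices of the positive terms.

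The policy with $p=0$ and $\ell q_i=(\iota+\ell-v/\lambda_i)_+$ has loss $v$. One of the two largest entries of $\lambda$ has $q_i\le1/2$, so $v\ge\lambda_{(2)}(\iota+\ell)/2$. Hence $\lambda_i\ge\lambda_{(2)}/2$ for all $i\in I$.

Also $|I|\ge2$. Indeed, $I=\{j\}$ would give $v=\lambda_j\iota<\lambda_{(2)}\ell$, which would put the indices of both largest entries in $I$.

For any policy, sum (9) over $I$ and use $x_i\le F_\lambda$. This gives
$$(F_\lambda-v)\sum_{i\in I}\frac1{\lambda_i}\ge\ell p\,(|I|-1).$$
Therefore $\mathrm{Gap}_0\ge\ell p\lambda_{(2)}/4\ge HXp/4$.

If $\mathrm{Reg}_0\ge HTX^{\beta+1}$, we are done. Otherwise, the expected number of probes in $M_0$ is at most
$$T\rho(\lambda_{(2)}\le12X)+\frac{4\,\mathrm{Reg}_0}{HX}\le KTX^\beta,$$
for a constant $K\ge1$. Choose $\delta=(512K\tau X^\beta)^{-1/2}$. Then the probe condition of Lemma D.2 holds, and $\delta\le1/8$ because $\tau X^\beta\ge1$.

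**Part 3) Balanced preferences.** Let
$$\mathcal B=\Big\{\lambda:\max_i\lambda_i\le\Big(1+\frac1{26m}\Big)\min_i\lambda_i\Big\},$$
which has positive probability. Fix $\lambda\in\mathcal B$ and put $\sigma=\sum_i1/\lambda_i\le2m^2$. For $b\in\{0,G\delta\}$, define
$$v=\frac{m(\iota+\ell)-\ell+b}\sigma,\qquad \ell q_i=\iota+\ell+b\,\mathbb 1\{i=1\}-\frac v{\lambda_i}.$$
The numbers $q_i$ sum to one. They are nonnegative, because $b\le\ell/2$ and $\iota+\ell\le13\ell$ give
$$\frac v{\lambda_i}\le\Big(1+\frac1{26m}\Big)\Big(\iota+\ell-\frac\ell{2m}\Big)\le\iota+\ell.$$
These two policies equalize all coordinates in $M_0$ and $M_e$ respectively. So $\lambda$ is balanced.

Finally, $\Sigma=\sigma/\ell$ and $1/(a_1\Sigma)=1/(\sigma\lambda_1)\le2/3$. Lemma D.2 yields
$$\mathrm{Reg}_0+\mathrm{Reg}_e\ge\frac{\rho(\mathcal B)\,TG\delta}{12m^2}=\Omega\Big(\frac{HT}{\sqrt{\tau X^\beta}}\Big).\qquad∎$$
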